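\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newtheorem{observation}{Observation}
\newcommand{\mypara}[1]{\bigskip\noindent\textbf{#1.}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lcs}{\operatorname{lcs}}

\title{Strategyproof Aggregation of Texts: An Oligarchy Theorem for Context-Independent Legislation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\pagestyle{plain}
\maketitle

\begin{abstract}
In participatory legislation, each voter proposes a draft and prefers texts that are closer to it in edit distance. We ask which deterministic aggregation methods make sincere proposing a dominant strategy. Texts are arbitrary strings over at least two symbols, insertions and deletions cost $1$, and adjacent swaps have a fixed cost $\tau>0$. We consider methods that are unanimous and \emph{context independent}: a vote on a single amendment does not depend on the undisputed text around it.
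We prove that every such strategyproof method is governed by one oligarchy. For each sentence, either inserting it or deleting it requires the consent of all the oligarchs, while any one of them can do the opposite.
For $\tau>1$ this determines the outcome on every profile, up to ties. In particular, if voters are treated alike and sentences are treated alike, then the outcome is always a longest common subsequence of the drafts, or always a shortest common supersequence. These two methods are strategyproof for every $\tau\ge 1$. For $\tau<1$, only dictatorships satisfy the axioms.
Even without context independence, and for every $\tau$, no strategyproof method for $n\ge3$ voters adopts every draft that is proposed by $\lfloor 2n/3\rfloor$ of them.
\end{abstract}

\section{Introduction}

A community that writes its own laws needs more than a way of choosing among prepared bills: it needs a way of merging the drafts of its members. Bulteau, Shahaf, Shapiro, and Talmon~\cite{bsst} model this task, along with elections and budgeting, as aggregation over a metric space. Each voter submits her ideal element, which is both her proposal and her vote. For legislation, their main motivation, the elements are sequences of sentences and the metric is an edit distance. They study Condorcet aggregation and methods that minimize distances to the submitted drafts.

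These methods reflect the wishes of the voters only if the submitted drafts are sincere. \emph{Here we ask which methods for merging drafts never reward a voter for proposing a text other than the one she wants.}

The two neighboring settings suggest opposite answers. If a text is only a set of sentences, then one may vote on each sentence separately, by any quota, and sincerity is a dominant strategy~\cite{bsz}. If a text is only an ordering of fixed sentences, then one faces the impossibility results for rank aggregation~\cite{bs,el}. A draft has both contents and order, and the answer for drafts differs from both of these.

Our starting point is the simplest vote that a legislature can hold: some voters propose a text, and the others propose the same text with one amendment. A constitution normally says which coalitions carry such an amendment, for example a majority or two thirds. We allow any rule for this, even a different rule for each sentence, provided that it ignores the text on which everybody agrees. We then ask when such rules extend to a unanimous and strategyproof method for arbitrary drafts.

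We show that no quota strictly between ``one voter'' and ``all voters'' extends. There must be a single group of oligarchs, the same for all sentences, that decides by unanimity in one direction. When a swap of adjacent sentences costs at least as much as a deletion, every such rule for sentences does extend. When it costs more, the extension is unique up to ties, and we obtain an axiomatic characterization of the longest common subsequence and the shortest common supersequence. When it costs less, the oligarchy shrinks to a dictator.

\subsection{Related Work}

The model is taken from Bulteau et al.~\cite{bsst}, who study existence, complexity, majoritarity, and monotonicity, but not incentives. We are not aware of an earlier characterization of strategyproof methods under an edit distance. The Gibbard--Satterthwaite theorem~\cite{gibbard,satterthwaite} does not apply, as a draft determines the entire preference of its voter.

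Barber\`a, Sonnenschein, and Zhou~\cite{bsz} characterize voting by committees over sets, and Nehring and Puppe~\cite{np} generalize this to spaces of binary properties. These results use all separable, or sufficiently many single-peaked, preferences with a given peak. We have only one preference per peak. In this respect our setting is closer to location on networks~\cite{sv} and on discrete lines and cycles~\cite{dfmn}, where long cycles force forms of dictatorship. Our proofs also exploit a cycle, formed by the two ways of aligning $AB$ with $BA$, but they must handle outcomes anywhere in the space of texts. For rankings under the swap distance, Bossert and Storcken~\cite{bs} prove an impossibility concerning coalitional manipulation, and Eberl and Lederer~\cite{el} rule out anonymous, unanimous, and strategyproof methods for suitable numbers of voters and alternatives.

We use two classical ideas. One is to study the set of outcomes that a voter can obtain~\cite{bp}. The other is the scheme of Gibbard's oligarchy theorem~\cite{oligarchy}: power over one issue spreads to all issues, and decisive coalitions are closed under intersection. Our positive result resembles the supremum rule on a semilattice~\cite{bm}, although the subsequence order is not a semilattice.

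\section{Formal Model}\label{section:model}

\subsection{The Space of Texts}

Let $\Sigma$ be a finite or infinite alphabet with $|\Sigma|\ge2$, whose letters we think of as \emph{sentences}. A \emph{text} is any string in $\Sigma^*$, and $\eps$ is the empty text. Fix $\tau>0$. The distance $d(x,y)$ is the least cost of turning $x$ into $y$, where an insertion or a deletion costs $1$ and a swap of two adjacent letters costs $\tau$. We write
$$\delta(x,y)=|x|+|y|-2\lcs(x,y)$$
for the distance without swaps, where $\lcs$ is the length of a longest common subsequence. Thus $d\le\delta$, with equality when $\tau\ge2$.

A \emph{matching} between $x$ and $y$ is a set of disjoint pairs, each joining a letter of $x$ to an equal letter of $y$. Two pairs \emph{cross} if they appear in opposite orders in the two texts. The cost of a matching is the number of unmatched letters plus $\tau$ times the number of crossings. The least cost of a matching is $d(x,y)$ (cf.~\cite{lw}). Indeed, given a matching we can delete, sort, and insert; and given a sequence of edits we can match the letters that survive it. We use two simple facts.
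\begin{itemize}
\item[(D1)] $d(x,y)\ge\|x-y\|:=\sum_\sigma\big||x|_\sigma-|y|_\sigma\big|$, where $|x|_\sigma$ counts the occurrences of $\sigma$ in $x$. Also, $d(x,y)\le|y|-|x|$ if and only if $x$ is a subsequence of $y$.
\item[(D2)] A text within distance $1$ of $x$ arises from $x$ by one insertion, by one deletion, or by at most $1/\tau$ swaps (possibly none).
\end{itemize}

\subsection{Voters and Aggregation Methods}

Let $N=\{1,\dots,n\}$ be the set of voters. Voter $i$ has an ideal draft $v_i$ and prefers texts that are closer to it. An \emph{aggregation method} is a function $\calR:(\Sigma^*)^n\to\Sigma^*$. For a coalition $T\subseteq N$, we write $\calR_T(x,y)$ for the outcome when the members of $T$ propose $x$ and the members of $\bar T=N\setminus T$ propose $y$. A coalition is \emph{decisive} if, whenever its members propose the same text, this text is the outcome. A method is a \emph{dictatorship} if some single voter is decisive.

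\mypara{Oligarchic Aggregation}
Partition $\Sigma$ into two sets $\Sigma^-$ and $\Sigma^+$, one of which may be empty. Write $w\preceq x$ if $w$ can be obtained from $x$ by deleting letters of $\Sigma^-$ and inserting letters of $\Sigma^+$. The \emph{rank} $\rho(x)$ is the number of letters of $x$ in $\Sigma^-$ minus the number of its letters in $\Sigma^+$. Each of these edits lowers the rank by $1$, and no edit changes the rank by more than its cost. Hence
\begin{equation}\label{eq:rank}
d(x,w)=\rho(x)-\rho(w)\qquad\text{whenever } w\preceq x .
\end{equation}

\begin{definition}
A method is \emph{oligarchic}, with a nonempty oligarchy $S\subseteq N$ and a partition $(\Sigma^-,\Sigma^+)$, if it always returns a text of maximum rank among the texts $w$ that satisfy $w\preceq v_i$ for all $i\in S$.
\end{definition}

Such a text exists: concatenating the drafts and deleting all letters of $\Sigma^-$ gives a common lower bound, and the ranks of lower bounds are bounded above. If $\Sigma^+=\emptyset$, then the outcome is a longest common subsequence of the drafts of the oligarchs. If $\Sigma^-=\emptyset$, then it is a shortest common supersequence. If $|S|=1$, then the method is a dictatorship.

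\subsection{Axiomatic Properties}

\begin{definition}
A method is \emph{unanimous} if $N$ is decisive. It is \emph{strategyproof} if $d(v_i,\calR(V))\le d(v_i,\calR(V'))$ whenever $V=(v_1,\dots,v_n)$ and $V'$ differ only in the draft of voter $i$. It is \emph{anonymous} if permuting the drafts never changes the outcome.
\end{definition}

An \emph{amendment} is a single edit of cost at most $1$. That is, it is an insertion $\eps\to\sigma$, a deletion $\sigma\to\eps$, or, when $\tau\le1$, a swap $\sigma\sigma'\to\sigma'\sigma$ of distinct letters.

\begin{definition}
A coalition $T$ \emph{carries} the amendment $p\to p'$ if $\calR_T(p',p)=p'$. A method is \emph{context independent} if, for every amendment $p\to p'$, coalition $T$, and texts $u,v$, we have $\calR_T(up'v,upv)=up'v$ if and only if $T$ carries $p\to p'$.
\end{definition}

We say that $T$ \emph{inserts} $\sigma$ if it carries $\eps\to\sigma$, that it \emph{deletes} $\sigma$ if it carries $\sigma\to\eps$, and that it \emph{controls} $\sigma$ if it does both. Context independence concerns only profiles that consist of two drafts that are one amendment apart. It cannot be dropped from our characterizations.

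\begin{example}\label{example:local}
Fix $a\in\Sigma$. Let the outcome be $v_1$, except that if $v_1\in\{\eps,a\}$, then the outcome is whichever of $\eps$ and $a$ is closer to $v_2$. Voter~2 cannot gain by lying. Voter~1 is always within distance $1$ of the outcome, and when she does not get her draft, no report gets her a closer text. This method is unanimous and strategyproof, but it is not oligarchic.
\end{example}

\subsection{Overview of the Results}

Table~\ref{table:results} summarizes the results. Section~\ref{section:oligarchic} shows that oligarchic aggregation is strategyproof for $\tau\ge1$. Sections~\ref{section:two} and~\ref{section:three} prove the oligarchy theorem, for every $\tau$, and derive the impossibility of majority rule. Sections~\ref{section:expensive} and~\ref{section:cheap} determine the outcome on all profiles for $\tau>1$ and for $\tau<1$.

\begin{table}[t]
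\centering
\caption{Unanimous, context-independent, strategyproof methods, for $n\ge2$.}
\label{table:results}
\begin{tabular}{c|c|c|c}
Swap cost & Votes on one sentence & General profiles & Anonymous methods\\ \hline\hline
$\tau>1$ & one oligarchy & oligarchic aggregation & exist\\
$\tau=1$ & one oligarchy & not determined here & exist\\
$\tau<1$ & one dictator & dictatorship & do not exist
\end{tabular}
\end{table}

\section{Oligarchic Aggregation}\label{section:oligarchic}

We begin with the positive result.

\begin{theorem}\label{theorem:possible}
Let $\tau\ge1$. Every oligarchic method whose tie-breaking depends only on the drafts of the oligarchs is unanimous, context independent, and strategyproof.
\end{theorem}

\begin{proof}
If the oligarchs agree on a draft, then it is their unique lower bound of maximum rank. If they are split between $uv$ and $u\sigma v$, then the lower of these two texts wins. If they are split over a swap, then neither draft wins, as distinct texts of equal rank are incomparable. This gives unanimity and context independence.

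Voters outside $S$ have no influence. Let $i\in S$ have ideal draft $x$, and let $w$ be the outcome under any report of hers. Then $w\preceq v_j$ for all $j\in S\setminus\{i\}$. Take an optimal matching between $x$ and $w$, with $u$ unmatched letters and $c$ crossings. Remove at most $c$ pairs to make it noncrossing. Merge $x$ and $w$ along the remaining pairs, and drop all unmatched letters of $\Sigma^-$. The resulting text $z$ satisfies $z\preceq x$ and $z\preceq w$.

The difference $\rho(x)-\rho(z)$ counts the unmatched letters of $x$ in $\Sigma^-$ and the unmatched letters of $w$ in $\Sigma^+$. Each removed pair adds exactly one letter to this count. Hence $\rho(x)-\rho(z)\le u+c\le d(x,w)$. As $z$ is below the drafts of all oligarchs when $i$ is sincere, the sincere outcome has rank at least $\rho(z)$. By~\eqref{eq:rank}, its distance from $x$ is at most $d(x,w)$.
\qed\end{proof}

With $S=N$ and ties broken as a function of the set of drafts, these methods are anonymous.

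\section{Profiles with Two Drafts}\label{section:two}

In this section and the next, $\tau>0$ is arbitrary and, unless stated otherwise, $\calR$ is unanimous, context independent, and strategyproof. Our goal here is to show that a coalition that controls one sentence is decisive. We say that a voter can \emph{obtain} a text if it is the outcome under some report of hers, with the other reports fixed.

\begin{observation}\label{obs:basic}
\begin{enumerate}
\item[(a)] The outcome is closest to a voter's report among the texts that she can obtain. Moving any voters to the outcome does not change it.
\item[(b)] Partition the voters into groups (possibly empty), and treat each group as a single voter. The resulting method satisfies the same three axioms.
\item[(c)] $T$ inserts $\sigma$ if and only if $\bar T$ does not delete $\sigma$.
\item[(d)] Let $w=\calR_T(x,y)$. No amendment carried by $T$ brings $w$ closer to $x$. If $w$ arises from $x$ by an amendment, then $\bar T$ carries this amendment.
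\end{enumerate}
\end{observation}

\begin{proof}
Part (a) restates strategyproofness; a voter who moves to the outcome can still obtain it. For (b), change the reports of a group one at a time: no step brings the outcome closer to the group's common ideal draft. The other two axioms are clearly inherited. For (c), each side can obtain the draft of the other by copying it, so $\calR_T(\sigma,\eps)$ is within distance $1$ of both drafts, and is therefore one of them. For (d), part (a) gives $\calR_T(x,w)=w$. This is the second claim, and the first follows because, against $w$, the coalition $T$ can obtain the result of any amendment that it carries.
\qed\end{proof}

\begin{lemma}\label{lemma:cover}
Let $x=a^sb^t$ for distinct letters $a,b$, let $w=\calR_T(x,y)$, and consider an optimal matching between $x$ and $w$. If $T$ deletes $\sigma$, then every $\sigma$ in $w$ is matched. If $T$ inserts $\sigma$, then every $\sigma$ in $x$ is matched.
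\end{lemma}

\begin{proof}
We apply Observation~\ref{obs:basic}(d). Deleting an unmatched letter of $w$ brings $w$ closer to $x$. If some $a$ of $x$ is unmatched, then, by shifting the matched ones, we may assume that it is the first letter of $x$. Then $aw$ is closer to $x$ than $w$ is. Symmetrically, if some $b$ of $x$ is unmatched, then $wb$ is closer.
\qed\end{proof}

The next lemma lets us treat all swap costs at once. A \emph{run} is a maximal block of equal letters.

\begin{lemma}\label{lemma:uncross}
Let $x$ have at most three runs. For every matching between $x$ and $w$ with $c$ crossings, there is a noncrossing matching that covers the same positions, except for at most $6\lceil\sqrt c\,\rceil$ positions in each text.
\end{lemma}

\begin{proof}
Exchanging the partners in two crossing pairs of equal letters lowers the number of crossings, so assume that equal letters do not cross. For every two runs of $x$, remove the last $\lceil\sqrt c\,\rceil$ pairs of the earlier run and the first $\lceil\sqrt c\,\rceil$ pairs of the later run (or all of them, if there are fewer). Suppose that two remaining pairs of these runs cross. Then the first of them and all later pairs of its run cross the second and all earlier pairs of its run. This gives more than $c$ crossings.
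\qed\end{proof}

\mypara{The two drafts}
Given distinct letters $a,b$ and a large integer $k$, let
$$A=a^{2k},\qquad B=b^{3k},\qquad x=AB,\qquad y=BA .$$
The texts $B$ and $ABA$ are at distance $2k$ from both $x$ and $y$. The texts $A$ and $BAB$ are at distance $3k$ from both. Thus there are two ways to compromise, and they have different prices.

We write $\alpha\lesssim\beta$ for $\alpha\le\beta+O(\sqrt k)$, and $u\approx v$ for $d(u,v)=O(\sqrt k)$. All implied constants depend only on $\tau$. By Lemma~\ref{lemma:uncross},
\begin{equation}\label{eq:indel}
\delta(u,w)\lesssim d(u,w)\quad\text{if $u$ has at most three runs and } d(u,w)=O(k).
\end{equation}
We first show that the power to make a single edit accumulates.

\begin{lemma}\label{lemma:chain}
Let $g(m)$ be the outcome when a given voter reports $m$, with the other reports fixed, and suppose that $d(x,g(m))\le d(x,m)$ for all $m$. Let $\sigma\in\{a,b\}$. Below, $m$ ranges over the texts in $\{a,b\}^*$ of length at most $8k$.
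\begin{enumerate}
\item[(i)] If $g(m)$ never arises from $m$ by inserting $\sigma$, then the voter can obtain $B$ (if $\sigma=a$) or $A$ (if $\sigma=b$).
\item[(ii)] If $g(m)$ never arises from $m$ by deleting $\sigma$, then she can obtain a text $\approx ABA$ (if $\sigma=a$) or a text $\approx BAB$ (if $\sigma=b$).
\end{enumerate}
The same holds with $y$ in place of $x$.
\end{lemma}

\begin{proof}
Note that $g(x)=x$.

(i) Let $m_j$ be $x$ with $j$ copies of $\sigma$ deleted, and suppose that $m_{j-1}$ can be obtained. Then $w=g(m_j)$ is within distance $1$ of $m_j$, and $d(x,w)\le j$. Apart from inserting $\sigma$, every insertion or deletion in $m_j$ would give $\|x-w\|=j+1$. So $w$ is a rearrangement of $m_j$. By (D1) it is a subsequence of $x$, and hence $w=m_j$.

(ii) Let $w_0=x$. Let $m_j=w_{j-1}a$ if $\sigma=a$, and $m_j=bw_{j-1}$ if $\sigma=b$. Let $w_j=g(m_j)$. Inductively, $m_j$ has the letters of $x$ and $j$ more copies of $\sigma$, and $d(x,w_j)\le d(x,m_j)\le j$. Also, $w_j$ is within distance $1$ of $m_j$. Apart from deleting $\sigma$, every insertion or deletion in $m_j$ would give $\|x-w_j\|=j+1$. So $w_j$ arises from $m_j$ by at most $1/\tau$ swaps. After $2k$ or $3k$ steps, respectively, we reach a text that is $O(k)$ swaps away from $ABA$ or $BAB$. Now apply Lemma~\ref{lemma:uncross}.

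The proof for $y$ is the mirror image.
\qed\end{proof}

The lemma applies to $g(m)=\calR_T(m,x)$, since $\bar T$ can obtain $m$ by copying it. By Observation~\ref{obs:basic}(c,d), the hypothesis of (i) holds if $T$ deletes $\sigma$, and that of (ii) holds if $T$ inserts $\sigma$.

\begin{proposition}\label{prop:contagion}
A coalition that controls some sentence is decisive.
\end{proposition}

\begin{proof}
Let $T$ control $a$.

\emph{Step 1: $T$ controls every sentence.} Otherwise $\bar T$ inserts or deletes some $b\ne a$. Let $w=\calR_T(x,y)$. By Lemma~\ref{lemma:chain}, $T$ can obtain $B$, and $\bar T$ can obtain $A$ or a text $\approx BAB$. Hence
$$d(x,w)\le2k\qquad\text{and}\qquad d(y,w)\lesssim3k .$$
By Lemma~\ref{lemma:cover}, an optimal matching between $x$ and $w$ covers all the $a$'s of both texts; in particular, $|w|_a=2k$. By Lemma~\ref{lemma:uncross}, some noncrossing matching of cost $\lesssim2k$ covers all but $O(\sqrt k)$ of them. Cut $w=w_1w_2$ after its last matched $a$, so that $w_2$ has $O(\sqrt k)$ copies of $a$. Let $s$ and $t$ count the letters other than $a$ in $w_1$ and $w_2$, respectively. The matching costs at least $s+3k-t$, and so $t-s\gtrsim k$.

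Now consider any noncrossing matching between $y=BA$ and $w$. If it uses no $a$ of $w_1$, then it leaves $\gtrsim4k$ copies of $a$ unmatched. Otherwise, all the $b$'s that it uses in $w$ lie in $w_1$, and it costs at least $(3k-s)+t\gtrsim4k$. By~\eqref{eq:indel}, $d(y,w)\gtrsim4k$, a contradiction for large $k$.

\emph{Step 2: $\bar T$ carries no amendment.} Insertions and deletions are excluded by Step~1. Suppose that $\tau\le1$ and that $\bar T$ carries $ab\to ba$, where $a,b$ now denote arbitrary distinct letters. Take an integer $K>1/\tau$, and let $m_j=a^{K-j}ba^j$. Let $w$ be a text that $\bar T$ can obtain when $T$ proposes $m_0$. By Lemma~\ref{lemma:cover}, an optimal matching between $m_0$ and $w$ covers both texts, so $w=m_j$ for some $j$, and $d(m_0,w)=j\tau$. Deleting $b$ from $w$ gives a text at distance $1$ from $m_0$. Thus $j\tau\le1$ by Observation~\ref{obs:basic}(d), and so $j<K$. Take the largest such $j$. Then $m_j$ is the unique obtainable text closest to $m_{j+1}$, so $\calR_T(m_0,m_{j+1})=m_j$. Hence $\calR_T(m_j,m_{j+1})=m_j$, although $\bar T$ carries this swap.

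\emph{Step 3: $T$ is decisive.} Fix a text $v$, and let $O\ni v$ be the set of texts that $T$ can obtain when $\bar T$ proposes $v$. By Step~2 and Observation~\ref{obs:basic}(d), $\calR_T(m,v)$ never arises from $m$ by an amendment.

Suppose that $\tau\le1$ and that $m$ is one swap away from $O$. Then $\calR_T(m,v)$ is within distance $\tau$ of $m$, so it equals $m$. Thus $O$ is closed under swaps when $\tau\le1$. Next, for any $\tau$, let $m$ be one insertion or deletion away from $O$. By (D2), $\calR_T(m,v)\in O$ arises from $m$ by at most $1/\tau$ swaps, and so $m\in O$. It follows that $O=\Sigma^*$, that is, $\calR_T(m,v)=m$ for all $m,v$.

Finally, let $T$ propose $m$, let the other drafts be arbitrary, and let $w$ be the outcome. Moving $\bar T$ to $w$ gives $w=\calR_T(m,w)=m$.
\qed\end{proof}

\section{Profiles with Three Drafts}\label{section:three}

Next we show that decisive coalitions are closed under intersection. The idea is that a third voter can lock the first two into the expensive compromise, while the second voter can secure the cheap one.

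\begin{proposition}\label{prop:three}
Let $n=3$. If $\{1,2\}$ and $\{1,3\}$ are decisive, then so is $\{1\}$.
\end{proposition}

\begin{proof}
Suppose not. By Proposition~\ref{prop:contagion}, voter~1 controls no sentence, so $U=\{2,3\}$ inserts or deletes each sentence. If $U$ inserts some sentence, call it $b$, let $a$ be any other sentence, and put $q=BAB$. Otherwise, both $U$ and $\{1\}$ delete every sentence; then let $a,b$ be any two sentences, and put $q=A$. In both cases, Lemma~\ref{lemma:chain} gives $\calR(x,q,q)\approx q$.

Let $w=\calR(x,y,q)$. Voter~1 can report $q$, voter~2 can report $q$, and voter~3 can report $x$. Hence
\begin{equation}\label{eq:balls}
d(x,w)\le3k,\qquad d(y,w)\lesssim3k,\qquad d(q,w)\le3k .
\end{equation}
Steps 1--3 show that $w\approx q$, and Step~4 derives a contradiction.

\emph{Step 1: if $q=A$, then $w\approx q$.} We have $\calR(x,w,w)=w$, and voter~1 deletes every sentence. By Lemmas~\ref{lemma:cover} and~\ref{lemma:uncross}, $w\approx a^ib^j$ for some $i\le2k$ and $j\le3k$. Now
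$$\delta(y,a^ib^j)=5k-|i-j|\qquad\text{and}\qquad\delta(A,a^ib^j)=2k-i+j .$$
By~\eqref{eq:indel} and~\eqref{eq:balls}, $|i-j|\gtrsim2k$ and $j-i\lesssim k$. So $i-j\gtrsim2k$, and $w\approx A$.

\emph{Step 2: if $q=BAB$, then $w\approx b^iAb^i$ for some $i\le3k$.} Let $L=|w|$, so that $L\le8k$. Let $E$ and $F$ be the sets of positions of $w$ used by longest common subsequences with $x$ and with $y$, respectively. By~\eqref{eq:indel} and~\eqref{eq:balls},
\begin{equation}\label{eq:lcs}
|E|,\,|F|\gtrsim L/2+k,\qquad \lcs(q,w)\gtrsim L/2+5k/2 .
\end{equation}
In particular, $|E\cap F|\gtrsim2k$. Cut $w$ once between the $a$'s and the $b$'s of $E$, and once between the $b$'s and the $a$'s of $F$. This gives $w=w_1w_2w_3$.

Suppose that the cut of $E$ comes first, or that the cuts coincide. Then $E\cap F$ consists of $b$'s of $w_2$. As $E$ and $F$ contain at most $3k$ copies of $b$ each, both $w_1$ and $w_3$ contain $\gtrsim L/2-2k$ copies of $a$. A common subsequence of $w$ and $q$ has the form $b^*a^*b^*$. So it omits all the $a$'s of $w_1$, or all the $a$'s of $w_3$, or all the $b$'s of $w_2$. Since $L/2-2k\le2k$, we get $\lcs(q,w)\lesssim L/2+2k$, contradicting~\eqref{eq:lcs}.

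Thus the cut of $F$ comes first, and $E\cap F$ consists of $a$'s of $w_2$. As $E$ and $F$ contain at most $2k$ copies of $a$ each, they contain only $O(\sqrt k)$ other $a$'s, and $|E\cup F|\gtrsim L$. Therefore $w\approx b^iAb^j$, where $i,j\le3k$ count the $b$'s of $F$ and of $E$. By~\eqref{eq:lcs}, both $i$ and $j$ are $\gtrsim L/2-k\gtrsim(i+j)/2$. So $w\approx b^iAb^i$.

\emph{Step 3: if $q=BAB$, then $w\approx q$.} Let $w'=b^iAb^i$. At the profile $(x,w',q)$, voter~2 can obtain $w$, so $\calR(x,w',q)\approx w'$.

We claim that, at this profile, voter~1 can obtain $m_j=b^iAb^j$ for every $j$ with $i\le j\le3k$. She obtains $m_i=w'$ by joining voter~2. Suppose that she can obtain $m_{j-1}$. Then $v=\calR(m_j,w',q)$ is within distance $1$ of $m_j$. Each of the other two voters can obtain $m_j$ by joining voter~1, so
$$d(w',v)\le|m_j|-|w'|\qquad\text{and}\qquad d(q,v)\le|q|-|m_j| .$$
Hence $|v|=|m_j|$, and $v$ is a subsequence of $q$. By (D2), $v$ arises from $m_j$ by at most $1/\tau$ swaps, so it has the form $b^sAb^t$. Moving a $b$ across $A$ takes $2k>1/\tau$ swaps, and so $v=m_j$. This proves the claim.

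Voter~1 can thus obtain $b^iAB$, whose distance from $x$ is $i$. Therefore $d(x,w')\lesssim i$. However, $\delta(x,w')\ge3k$: a noncrossing matching that uses an $a$ leaves at least $i+(3k-i)$ copies of $b$ unmatched, and one that does not leaves $4k$ copies of $a$ unmatched. So $i\gtrsim3k$, and $w\approx q$.

\emph{Step 4: a contradiction.} Choose an amendment on $a$ that $U$ carries, and define
$$z=\begin{cases}
\eps&\text{if $q=A$ (the amendment is then the deletion of $a$),}\\
b^{10k}&\text{if $q=BAB$ and the amendment is the deletion of $a$,}\\
(ab)^{10k}&\text{if $q=BAB$ and the amendment is the insertion of $a$.}
\end{cases}$$
For $m\in\{a,b\}^*$ of length at most $10k$, the distance $d(z,m)$ equals $|m|$, $10k+|m|_a-|m|_b$, and $20k-|m|$, respectively. So, among such texts, the chosen amendment always moves closer to $z$. Also, $d(z,q)=d(z,y)-3k$.

We apply Lemma~\ref{lemma:chain} to $g(m)=\calR(x,m,z)$, with $\sigma=a$. Voter~1 can join voter~2, so $d(x,g(m))\le d(x,m)$. Let $m\in\{a,b\}^*$ have length at most $8k$, and suppose that $v=g(m)$ arises from $m$ by the inverse of the chosen amendment. Then $\calR(v,m,z)=v$, whereas $\calR(v,m,m)=m$ is closer to $z$, so voter~3 could manipulate. The lemma therefore applies: when the others report $x$ and $z$, voter~2 can obtain $B$ or a text $\approx ABA$.

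Let $w^*=\calR(x,y,z)$. We have just shown that $d(y,w^*)\lesssim2k$. By reporting $q$, voter~3 obtains $w\approx q$, so $d(z,w^*)\lesssim d(z,y)-3k$. The triangle inequality gives $d(y,z)\lesssim d(y,z)-k$, which is false for large $k$.
\qed\end{proof}

We can now prove the oligarchy theorem.

\begin{theorem}\label{theorem:oligarchy}
Let $\tau>0$, and let $\calR$ be unanimous, context independent, and strategyproof. Then there are a nonempty coalition $S$ and a partition $(\Sigma^-,\Sigma^+)$ of $\Sigma$ such that, for every coalition $T$:
\begin{enumerate}
\item $T$ is decisive if and only if $S\subseteq T$;
\item $T$ inserts a sentence of $\Sigma^-$ if and only if $S\subseteq T$;
\item $T$ inserts a sentence of $\Sigma^+$ if and only if $S\cap T\ne\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
Supersets of decisive coalitions are decisive. Let $T$ and $T'$ be decisive, and treat $T\cap T'$, $T\setminus T'$, and $\bar T$ as voters $1$, $2$, and $3$. By Proposition~\ref{prop:three}, $T\cap T'$ is decisive. So the intersection $S$ of all decisive coalitions is decisive, and in particular nonempty. This proves item~1.

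Fix $\sigma$. Supersets of $S$ insert $\sigma$, and coalitions disjoint from $S$ do not. If $T$ inserts $\sigma$, then so does every superset of $T$, by Observation~\ref{obs:basic}(a). Say that $T$ \emph{splits} $S$ if both $T$ and $\bar T$ meet $S$. In this case neither of them controls $\sigma$, by Proposition~\ref{prop:contagion}. By Observation~\ref{obs:basic}(c), $T$ then inserts $\sigma$ if and only if $\bar T$ does.

If no coalition that splits $S$ inserts $\sigma$, put $\sigma$ in $\Sigma^-$. Otherwise, let $T$ split $S$ and insert $\sigma$, and let $i\in S$. Both $T$ and $\bar T$ insert $\sigma$, and one of them omits $i$. Hence $N\setminus\{i\}$ inserts $\sigma$. This coalition splits $S$, so $\{i\}$ inserts $\sigma$ as well. Put $\sigma$ in $\Sigma^+$.
\qed\end{proof}

In particular, a single oligarch can win a vote on one sentence against all the other voters. The sum of distances is then $n-1$, where $1$ is achievable. So, among these methods, none has a better worst-case ratio for the sum of distances than a dictatorship, whose ratio for $n\ge2$ is at most $n-1$ by the triangle inequality.

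The next consequence does not assume context independence.

\begin{corollary}\label{cor:majority}
Let $\tau>0$ and $n\ge3$. No strategyproof method makes every coalition of $\lfloor2n/3\rfloor$ voters decisive. In particular, for $n=3$ and for $n\ge5$, no strategyproof method adopts every draft that is proposed by a strict majority.
\end{corollary}

\begin{proof}
Suppose that there is such a method. Partition the voters into three groups of size at most $\lceil n/3\rceil$, and treat each group as one voter. As in Observation~\ref{obs:basic}(b), the resulting method is strategyproof. Any two of its three voters are decisive, so it is unanimous and context independent. By Proposition~\ref{prop:three}, both $\{1\}$ and $\{2,3\}$ are decisive, which is impossible. Finally, $\lfloor2n/3\rfloor>n/2$ for $n=3$ and for $n\ge5$.
\qed\end{proof}

A draft proposed by a strict majority is a Condorcet winner and the unique minimizer of the sum of distances. So, for these $n$ and every fixed $\tau$, both Condorcet aggregation and $L_1$ aggregation~\cite{bsst} are manipulable, however they are completed to single-valued methods.

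\section{Expensive Swaps}\label{section:expensive}

When $\tau>1$, the votes on single sentences determine the method up to ties. This case includes the distance $\delta$, under which a text is amended only by striking out and inserting.

\begin{theorem}\label{theorem:exact}
Let $\tau>1$. Every unanimous, context-independent, and strategyproof method is oligarchic.
\end{theorem}

\begin{proof}
Take $S$, $\Sigma^-$, and $\Sigma^+$ from Theorem~\ref{theorem:oligarchy}. Let $w=\calR(V)$ and $i\in S$. Voter $i$ alone deletes each sentence of $\Sigma^-$ and inserts each sentence of $\Sigma^+$. Since $\calR_{\{i\}}(v_i,w)=w$, no such edit brings $w$ closer to $v_i$.

Take an optimal matching between $v_i$ and $w$, and suppose that it has a crossing. Then there are letters $\sigma,\sigma'$, consecutive in this order among the matched letters of $w$, whose pairs cross. If $\sigma\in\Sigma^-$, delete it from $w$. If $\sigma\in\Sigma^+$, insert a new copy of it just after $\sigma'$, and match the new copy instead. In both cases we gain one unmatched letter and lose at least one crossing. As $\tau>1$, this brings $w$ closer to $v_i$, a contradiction.

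So the matching is noncrossing. For the same reason, $w$ has no unmatched letter of $\Sigma^-$, and $v_i$ has no unmatched letter of $\Sigma^+$. Hence $w\preceq v_i$, at every profile and for every $i\in S$.

Now let $z\preceq v_i$ for all $i\in S$, and change the reports of the oligarchs to $z$, one at a time. When $i$ changes her report, both the old and the new outcome are $\preceq v_i$. By~\eqref{eq:rank} and strategyproofness, the rank of the outcome does not increase. The final outcome is $z$, so $\rho(w)\ge\rho(z)$.
\qed\end{proof}

\begin{corollary}\label{cor:anonymous}
Let $\tau>1$. An anonymous method is unanimous, context independent, and strategyproof if and only if it is oligarchic with $S=N$. If, in addition, all sentences are inserted by the same coalitions, then the method always returns a longest common subsequence of the drafts, or always returns a shortest common supersequence.
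\end{corollary}

\begin{proof}
By anonymity, the smallest decisive coalition is invariant under all permutations of the voters, so it is $N$. Apply Theorems~\ref{theorem:possible} and~\ref{theorem:exact}. For $n\ge2$, the additional assumption makes $\Sigma^-$ or $\Sigma^+$ empty, and the case $n=1$ is trivial.
\qed\end{proof}

Thus the axioms also force computational hardness.

\begin{corollary}
Let $\tau>1$ and $|\Sigma|\ge3$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm computes, for every $n$, an anonymous, unanimous, context-independent, and strategyproof method.
\end{corollary}

\begin{proof}
Over two letters, both the longest common subsequence problem~\cite{maier} and the shortest common supersequence problem~\cite{ru} are NP-hard. Reduce a given instance of \textsc{Sat} to each of them, and duplicate strings so that both instances have the same number $n\ge2$ of strings. By running the algorithm on votes on a single sentence, find two letters that lie in the same part of the partition for $n$ voters. On drafts over these letters, the algorithm returns a longest common subsequence if this part is $\Sigma^-$, and a shortest common supersequence otherwise. So it solves one of the two instances.
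\qed\end{proof}

\section{Cheap Swaps}\label{section:cheap}

Bulteau et al.~\cite{bsst} argue that the order of sentences should weigh less than their contents. Under our axioms, any fixed discount of this kind leaves only dictatorships.

\begin{theorem}\label{theorem:dictator}
Let $0<\tau<1$. A method is unanimous, context independent, and strategyproof if and only if it is a dictatorship.
\end{theorem}

\begin{proof}
Dictatorships satisfy the axioms. For the converse, we show that $T$ or $\bar T$ is decisive, for every $T$. Then no coalition splits the oligarchy $S$ of Theorem~\ref{theorem:oligarchy}, so $|S|=1$.

Let $a\ne b$. The text $\calR_T(ab,ba)$ is within distance $\tau$ of both drafts, so it is one of them. Exchanging $T$ with $\bar T$ and $a$ with $b$ if necessary, assume that $T$ carries $ba\to ab$. Let $K=\lfloor1/\tau\rfloor+1$, so that $1<K\tau<2$. Let $m_j=a^jba^{K-j}$ for $0\le j\le K$. Then $d(m_0,m_j)=j\tau$.

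We claim that $\calR_T(m_j,m_0)=m_j$ for all $j$. This holds for $j=0$. If it holds for $j-1$, then $w=\calR_T(m_j,m_0)$ is within distance $\tau$ of $m_j$, so it is $m_{j-1}$, $m_j$, or $m_{j+1}$. It is not $m_{j+1}$, since $\bar T$ could obtain $m_j$ by copying it. It is not $m_{j-1}$, since then $\calR_T(m_j,m_{j-1})=m_{j-1}$, although $T$ carries this swap. This proves the claim.

So, when $T$ proposes $a^Kb$, the coalition $\bar T$ can obtain no text at distance less than $K\tau$ from $m_0=ba^K$. Both $a^K$ and $ba^Kb$ are at distance $1$ from $m_0$. Hence $\bar T$ neither deletes nor inserts $b$. Thus $T$ controls $b$, and it is decisive by Proposition~\ref{prop:contagion}.
\qed\end{proof}

\section{Discussion}

Under unanimity and context independence, the joint writing of a text can be made strategyproof and anonymous when $\tau\ge1$, but only by giving every voter a veto. We end with the limits of these results.

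\subsection{Further Metrics}

For $\tau=1$, Theorems~\ref{theorem:possible} and~\ref{theorem:oligarchy} identify exactly which rules for voting on sentences extend to a method that satisfies the axioms, but we have not classified the extensions. Our metrics have no substitutions, and our proofs use long texts with repeated sentences. The swap cost is fixed in advance, so we do not cover the variant of~\cite{bsst} in which it decreases with the length of the longest draft.

\subsection{Weaker Axioms}

Example~\ref{example:local} departs from a dictatorship by at most one edit. We do not know whether every unanimous and strategyproof method stays close to an oligarchic one. A first step would be to extend Corollary~\ref{cor:majority} from $\lfloor2n/3\rfloor$ to $n-1$ voters; Theorem~\ref{theorem:oligarchy} gives this only for context-independent methods.

\end{document}
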